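# SELF-CONSISTENT AVERAGING IN SYMMETRIC SCALAR QUADRATIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat a symmetric quadratic game with scalar decisions and best-response slope $r$, $0<|r|<1$. Each forecasts the other by a weighted mean of noisy private samples, and at every stage the weights themselves are in Nash equilibrium. The mean square forecast error $m_t$ is governed by an explicit number $\Delta$. If $\Delta>1$, then $tm_t$ converges and the limiting weights are given by a conformal map. If $\Delta<1$, then $tm_t$ has no limit: over any bounded range of time ratios, it is asymptotic to a translate of an explicit periodic function of $\log t$. The borderline $\Delta=1$ is not treated.

**Key words.** Nash equilibrium, adaptive games, private information, log-periodicity, subnormal operators

**AMS(MOS) subject classifications.** 91A26, 93E35, 47B20, 30H10

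## 1. Introduction.

This paper asks how the players of a repeated quadratic game should average their observations of each other. In the stochastic scheme of Papavassilopoulos [1], each player gives equal weight to all his past samples and responds optimally to the resulting forecast. Equal weights suit an opponent whose strategy is fixed. A learning opponent, however, moves in response to the player's own past errors. This dependence is pointed out in [1] and then set aside. Here each player takes it into account: at every stage he uses the weights that minimize his expected cost at that stage, given the weights of the other. We call such weights *self-consistent*, and we ask what they are and how accurately they forecast.

We answer this for symmetric games with scalar decisions, in two cases. One is the deterministic game of [1] with noisy private observation of actions; self-consistent play is then the play of myopic Bayesians with flat priors. The other is the stochastic game of [1], with scalar measurements and a least squares correction of the samples. Let $r$ be the best-response slope, with $0<|r|<1$; the bound $|r|<1$ is the convergence condition of [1]. Let $p_+$ and $p_-$ be the fractions of the noise variance that affect the two players equally and oppositely. Put

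$$\Delta=\frac{\left[p_+^{1/3}(1+r)^{2/3}+p_-^{1/3}(1-r)^{2/3}\right]^3}{4r^2}.\tag{1}$$

For $\Delta>1$ we find the limit of $tm_t$, where $m_t$ is the mean square forecast error, and the limiting weights. For $\Delta<1$ we show that $tm_t$ oscillates forever, and we find the period and shape of the oscillation in $\log t$. With independent noises this happens when

$$r^2>\frac{3+2\sqrt3}{9},\qquad\text{that is, } |r|>0.847\ldots,$$

and as $|r|\to1$ the errors concentrate in bursts at doubling times. Nothing in the data is periodic. The oscillation appears because a plane domain attached to the game acquires a hole.

The misspecification of a learner who treats his environment as stationary was studied by Bray and Savin [2]. Evans and Ramey [3] put a single forecasting gain in Nash equilibrium. Allowing all weights leads to Townsend's problem of forecasting the forecasts of others [4]. Vives [5] obtained exact learning rates when the noisy observations are public, and Eksin et al. [6] gave a filter for quadratic games in which actions are seen exactly. With endogenous signals, finite-state solutions need not exist [7]. Cisternas and Kolb [8] obtain one for a signaling game in which the monitoring is private on one side. The closest work known to us is that of Babichenko [9], who characterizes finite-horizon linear-Gaussian equilibria with private signals on both sides as fixed points and computes them numerically. We know of no earlier exact asymptotics for the present problem, or of the oscillation. The analytic source of the oscillation, a Hardy space whose character rotates, is the one found by Widom [10] for orthogonal polynomials on several curves.

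In § 2 we define the weights and derive two matrix identities. In § 3 we introduce the domain. In § 4 we pass to the limit, state the two theorems and comment on them. Three calculations are placed in appendices.

## 2. The choice of the weights.

Throughout, $\{i,j\}=\{1,2\}$, $0<|r|<1$, and $C$ denotes positive constants independent of time.

CASE 1. Let $J_i=\frac12u_i^2-ru_iu_j+c_iu_i$. Player $i$ knows $r$ and $c_i$, but not $c_j$. The Nash solution is $u_i^*=-(c_i+rc_j)/(1-r^2)$.

At stage $t$, player $i$ holds a forecast $B_{it}$ of $u_{jt}$, plays $u_{it}=rB_{it}-c_i$, and then privately observes $u_{jt}+\varepsilon_{it}$. The pairs $(\varepsilon_{1t},\varepsilon_{2t})$ are independent and Gaussian, with zero mean, variances $v>0$ and correlation $\rho\in(-1,1)$. His samples are

$$Z_{i1}=\frac{u_{j1}+\varepsilon_{i1}-rc_i}{1-r^2},\qquad Z_{it}=u_{jt}+\varepsilon_{it}\quad(t\ge2).$$

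We start from $B_{i1}=0$, so that $Z_{i1}=u_j^*+\varepsilon_{i1}/(1-r^2)$. Put $B_i^*=u_j^*$ and $p_\pm=(1\pm\rho)/2$.

CASE 2. The measurements $y_{1t},y_{2t}$ are standard Gaussian with correlation $\sigma\in(0,1)$, and are independent over time. Let $J_i=E[\frac12u_i^2+Ru_iu_j+cu_iy_i]$ with $c\ne0$. This is the symmetric scalar form of the stochastic game of [1]. The Nash solution is $u_i=L^*y_i$, where $L^*=-c/(1+\sigma R)$.

Player $i$ forecasts $u_{jt}$ by $B_{it}y_{it}$, starting from $B_{i1}=0$. He plays $u_{it}=L_{it}y_{it}$ with $L_{it}=-RB_{it}-c$, and then observes $u_{jt}$. His sample is

$$Z_{it}=B_{it}+(u_{jt}-B_{it}y_{it})y_{it}.$$

This is the sample $u_{jt}y_{it}$ of [1] minus the term $B_{it}(y_{it}^2-1)$, which has zero mean. At equilibrium the correction lowers the variance from $L^{*2}(1+\sigma^2)$ to $L^{*2}(1-\sigma^2)$. Put

$$r=-\sigma R,\quad B_i^*=\sigma L^*,\quad v=L^{*2}(1-\sigma^2),\quad p_+=1-\sigma^2,\quad p_-=\sigma^2.$$

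In both cases the later forecasts are

$$B_{it}=\sum_{k<t}w^i_{tk}Z_{ik},\qquad\sum_{k<t}w^i_{tk}=1,\qquad t\ge2,\tag{2}$$

with deterministic real weights. The constraint prevents a player from shrinking his forecast toward a solution that he does not know. The weights are *self-consistent* if, for each $t\ge2$ and with the earlier weights given, the two vectors $(w^i_{tk})_{k<t}$ form a Nash equilibrium for the expected costs of stage $t$.

Let $b_{it}=B_{it}-B_i^*$ and $z_{it}=Z_{it}-B_i^*$. In both cases

$$z_{i1}=\eta_{i1},\qquad z_{it}=rb_{jt}+\eta_{it}\quad(t\ge2),\tag{3}$$

where, for $t\ge2$, $\eta_{it}$ has zero mean given the past. The forecast error is $e_{it}=b_{it}-rb_{jt}$. Completing the square shows that the expected cost of player $i$ exceeds that of a best response by $\frac12r^2Ee_{it}^2$ in Case 1, and by $\frac12R^2Ee_{it}^2$ in Case 2.

For pairs $g=(g_1,g_2)$ of random variables, write $g^\pm=(g_1\pm g_2)/2$ and

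$$\langle g,g'\rangle=\tfrac12E(g_1g_1'+g_2g_2'),\qquad[g,g']=\langle g,g'\rangle-\tfrac r2E(g_1g_2'+g_2g_1').$$

These inner products are equivalent, and $[b_t,g]=\langle e_t,g\rangle$. Let $\|\cdot\|$ be the norm of the first, and let $d_\pm(t)=E(\eta_t^\pm)^2$.

As long as the players have used the same weights, the law of the errors is symmetric in the players. Hence $E\eta_t^+\eta_t^-=0$. Moreover $d_+(1)+d_-(1)>0$, and

$$d_\pm(t)>0,\qquad|d_\pm(t)-vp_\pm|\le C(\|b_t\|+\|b_t\|^2)\qquad(t\ge2).\tag{4}$$

This is immediate in Case 1. In Case 2,

$$\eta_{it}=L_{jt}(y_{1t}y_{2t}-\sigma)-B_{it}(y_{it}^2-1).$$

At the equilibrium coefficients this gives $d_\pm=vp_\pm$, and the estimate follows. The functions $y_1y_2-\sigma$, $y_1^2-1$, $y_2^2-1$ are linearly independent, so $d_\pm(t)\ge EB_{1t}^2/C$. The last quantity is positive by induction, because the latest sample with nonzero weight contains fresh noise.

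Let $\mathcal A_t$ be the affine space of pairs $b_t$ allowed by (2). The equilibrium conditions say that

$$e_{it}\text{ is orthogonal to every zero-sum combination of }z_{i1},\dots,z_{i,t-1}.\tag{5}$$

As in team theory [11], this means that $b_t$ is the point of $\mathcal A_t$ of least $[\cdot,\cdot]$-norm. That point is unique, and it determines the weights because each sample contains fresh noise. By symmetry and induction, the players use the same weights $w_{tk}$. Put $m_t=Ee_{1t}^2=\|e_t\|^2$.

We next need some rough bounds. The sequence $V_t=[b_t,b_t]$ is nonincreasing, since $\mathcal A_t\subset\mathcal A_{t+1}$, and it is comparable to $m_t$. By (4), the innovation

$$\nu_t=z_t-b_t=\eta_t-e_t$$

is therefore bounded in norm. Now $b_t+\gamma\nu_t\in\mathcal A_{t+1}$ for all $\gamma$, and $[b_t,\nu_t]=-m_t$. Minimizing over $\gamma$ gives $V_{t+1}\le V_t-V_t^2/C$. Hence $V_t\le C/t$ and $d_\pm(t)\to vp_\pm$.

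Take $\gamma=w_{t+1,t}$. Then $b_{t+1}-b_t-\gamma\nu_t$ is a zero-sum combination of samples taken before stage $t$. By (5) and the theorem of Pythagoras,

$$V_t-V_{t+1}=[b_{t+1}-b_t,b_{t+1}-b_t]=-[b_t,b_{t+1}-b_t]=\gamma m_t.$$

The second expression is at least $\gamma^2/C$, because $\eta_t$ is orthogonal to the past. Thus $V_t-V_{t+1}\le Cm_t^2\le C/t^2$. Since $[b_s-b_t,b_s-b_t]=V_t-V_s$ for $s\ge t$, we have obtained the following.

LEMMA 1. *Self-consistent weights exist, are unique, and are the same for both players. Moreover $d_\pm(t)\to vp_\pm$, and*

$$m_t\le C/t,\qquad\|e_s-e_t\|^2\le C(s-t)/t^2\qquad(s\ge t\ge2).\tag{6}$$

We now turn (5) into a matrix identity. From here on, sequences and matrices are indexed by $t\ge2$. Let $W=(w_{tk})$, which is strictly lower triangular, and let $\mathbf1=(1,1,\dots)'$. Put

$$T_\pm=(I-W)(I\mp rW)^{-1},\qquad\psi_\pm=T_\pm\mathbf1.$$

Equations (2) and (3) give

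$$(I\mp rW)(z^\pm-\eta_1^\pm\mathbf1)=\eta^\pm-(1\mp r)\eta_1^\pm\mathbf1,\qquad\nu^\pm=(I-W)(z^\pm-\eta_1^\pm\mathbf1).$$

Therefore $\nu^\pm=T_\pm\eta^\pm-(1\mp r)\eta_1^\pm\psi_\pm$.

For $s<t$, $\nu_{1s}$ is a zero-sum combination of samples taken before stage $t$. By (5) it is orthogonal to $\nu_{1t}=\eta_{1t}-e_{1t}$. Put $D_\pm=\operatorname{diag}d_\pm(t)$, $\pi_\pm=(1\mp r)^2d_\pm(1)$ and $Y=(Ee_{1s}e_{1t})$. Computing the second moments of $\nu_{1t}=\nu_t^++\nu_t^-$ and of $e_{1t}$, we get

$$\sum_\pm\left(T_\pm D_\pm T_\pm^*+\pi_\pm\psi_\pm\psi_\pm^*\right)=D_++D_-+\operatorname{diag}(m_t),\tag{7}$$

$$\sum_\pm\left((I-T_\pm)D_\pm(I-T_\pm)^*+\pi_\pm\psi_\pm\psi_\pm^*\right)=Y.\tag{8}$$

Exchanging the labels $\pm$ replaces $r$ by $-r$ and preserves $\Delta$. We therefore assume $r>0$; for $r<0$, all later definitions are to be read with $|r|$ and with $p_+,p_-$ exchanged. We also scale the errors so that $v=1$, restoring $v$ in the theorems.

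*Remark* 1. In Case 1 the errors are jointly Gaussian, with a law that does not involve $c_1,c_2$. By (5), $e_{it}$ is independent of the differences of the samples of player $i$. Under a flat prior on $c_j$, it follows that $B_{it}$ is the posterior mean of $u_{jt}$. So from stage 2 on, no nonlinear rule lowers a player's posterior expected cost for the stage.

## 3. The domain.

Assume $\Delta\ne1$, and put

$$a=\frac{1+r}{1-r},\qquad\alpha_+(\xi)=\frac{a-\xi}{a-1},\qquad\alpha_-(\xi)=\frac{\alpha_+(\xi)}\xi,\qquad X=(I+rW)(I-rW)^{-1}.$$

Then $T_\pm=\alpha_\pm(X)$, that is,

$$X=aI-(a-1)T_+,\qquad aX^{-1}=I+(a-1)T_-.\tag{9}$$

By (7), the matrices $T_\pm$ are bounded on $\ell^2$, and hence so are $X^{\pm1}$. At least one of $\pi_\pm$ is positive, and $\psi_+=X\psi_-$, so both $\psi_\pm$ lie in $\ell^2$. Consequently, modulo compact operators,

$$\sum_\pm p_\pm T_\pm T_\pm^*\equiv I,\qquad\sum_\pm p_\pm(I-T_\pm)(I-T_\pm)^*\equiv Y.\tag{10}$$

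This leads us to define

$$A=\sum_\pm p_\pm|\alpha_\pm|^2,\qquad\Omega=\{\xi\ne0:A(\xi)<1\},\qquad h=1-\sum_\pm p_\pm\alpha_\pm.$$

Appendix A proves the following facts.

* The boundary $\Gamma$ of $\Omega$ is $\{A=1\}$ and consists of disjoint analytic Jordan curves. Also $a\in\Omega$ and $1\in\Gamma$.
* The domain is simply connected if $\Delta>1$, and doubly connected if $\Delta<1$.
* The function $h$ has a simple zero at $1$, and $|1-h|<1$ on $\overline\Omega\setminus\{1\}$.
* On $\Gamma$ we have $\sum p_\pm|1-\alpha_\pm|^2=2\operatorname{Re}h$.

LEMMA 2. *For $\xi\notin\overline\Omega$, the matrix $X-\xi$ has a bounded lower triangular inverse.*

*Proof.* We may assume $\xi\neq0$, so that $A(\xi)>1$. The Laurent polynomial

$$\chi=1-A(\xi)^{-1}\sum p_\pm\overline{\alpha_\pm(\xi)}\,\alpha_\pm$$

vanishes at $\xi$. Let $X_N$ be the restriction of $X$ to sequences that vanish up to time $N$. By (10) and the Cauchy–Schwarz inequality, $\|I-\chi(X_N)\|\le A(\xi)^{-1/2}(1+o(1))$. For large $N$, the Neumann series gives a lower triangular inverse of $\chi(X_N)$, and hence of its factor $X_N-\xi$. The remaining finite block is triangular with diagonal $1-\xi\ne0$. □

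Since $A(-1)=r^{-2}>1$, the matrix $W=r^{-1}(X-I)(X+I)^{-1}$ is bounded.

Let $U$ be the positive harmonic function on $\Omega$ that vanishes on $\Gamma\setminus\{1\}$, normalized by $h(\xi)U(\xi)\to1$ as $\xi\downarrow1$. Put

$$\kappa=\frac1{2U(a)}.\tag{11}$$

Cut $\Omega$ along the negative real axis. Let $P$ be analytic on the cut domain and real on the positive axis, with $\operatorname{Re}P=U$. By reflection, $P$ has a simple pole at $1$, where $hP\to1$. It is purely imaginary on the rest of $\Gamma$.

We now define a measure $\omega$ on $\Gamma$, a number $\beta$, and spaces $H_\theta\subset L^2(\omega)$ with reproducing kernels $K_\theta$ at the point $a$.

If $\Delta>1$, let $\omega$ be harmonic measure at $a$. Put $\beta=0$, $H_\theta=H^2(\Omega)$ and $K_\theta=1$.

If $\Delta<1$, let $\zeta$ map $\Omega$ conformally onto an annulus $q<|\zeta|<1$, with $\zeta(1)=1$. By symmetry, $\zeta$ is positive on the positive axis. Let $\omega$ correspond to normalized arc length on each of the two circles. Define $\beta>0$ by requiring that the mean of $U$ on $|\zeta|=\varrho$ be $\beta\log(\varrho/q)$. Then $P-\beta\log\zeta$ is single-valued. Let $H_\theta=\zeta^\theta H^2(\Omega)$. The powers $\zeta^s$, $s\in\theta+\mathbb Z$, form an orthogonal basis of this space, so

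$$K_\theta(\xi)=\sum_{s\in\theta+\mathbb Z}\frac{\zeta(a)^s\zeta(\xi)^s}{1+q^{2s}}.\tag{12}$$

In either case, the spaces $\mathcal M_\ell=e^{\ell P}H_{-\beta\ell}$, $\ell\in\mathbb R$, consist of single-valued functions and increase with $\ell$. The reproducing kernel of $\mathcal M_\ell$ at $a$, and its squared norm, are

$$F_\ell=e^{\ell U(a)}e^{\ell P}K_{-\beta\ell},\qquad G(\ell)=e^{\ell/\kappa}K_{-\beta\ell}(a).\tag{13}$$

Appendix B proves that

$$G'(\ell)=\int_\Gamma2\operatorname{Re}h\,|\partial_\ell F_\ell|^2\,d\omega>0.\tag{14}$$

We may therefore define a positive analytic function $\Phi$ on $\mathbb R$ by

$$\Phi(\log G(\ell))=G(\ell)/G'(\ell).\tag{15}$$

If $\Delta>1$, then $\Phi$ is the constant $\kappa$.

If $\Delta<1$, then $G(\ell+1/\beta)=\Lambda G(\ell)$, where

$$\Lambda=e^{1/(\beta\kappa)}.$$

So $\Phi$ has period $\log\Lambda$. Its integral over a period is $1/\beta$, and its mean is thus $\kappa$.

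In this case $\Phi$ is not constant. Otherwise the periodic function $\theta\mapsto K_\theta(a)$ would be an exponential, and hence constant. But with $d=-2\log\zeta(a)$ and $L=-2\log q$, its $n$th Fourier coefficient is

$$\int_{\mathbb R}\frac{e^{-(d+2\pi in)s}}{1+e^{-Ls}}\,ds=\frac{\pi}{L\sin\left(\pi(d+2\pi in)/L\right)}\ne0.$$

## 4. The asymptotic behavior.

We shall use two known results.

(I) [12] Commuting operators $S_1,S_2$ with $S_1^*S_1+S_2^*S_2=I$ have a commuting normal extension that satisfies the same identity.

(II) [13, Thms. 11, 12] Let $S$ be a pure subnormal operator with spectrum in $\overline\Omega$, whose minimal normal extension has spectrum in $\Gamma$. Then $S$ is unitarily equivalent to multiplication by $\xi$ on the Hardy space of a flat unitary bundle, of rank $\dim\ker(S^*-a)$. In rank one these spaces are the $H_\theta$. Every nonzero closed subspace of $H_\theta$ that is invariant under the rational functions with poles off $\overline\Omega$ has the form $\Theta H_{\theta'}$. Here $\Theta$ is bounded and analytic, possibly multivalued, and $|\Theta|$ is single-valued and equal to $1$ almost everywhere on $\Gamma$.

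The use of $\omega$ in place of harmonic measure only changes $\theta$; see [14, Lemma 2.4]. For a disc, (II) is the Wold decomposition together with Beurling's theorem.

By (6) and the Arzelà–Ascoli theorem, every sequence of times tending to infinity has a subsequence $t_n$ along which

$$t_nm_{\lfloor xt_n\rfloor}\to\mu(x)\quad\text{locally uniformly on }(0,\infty).$$

We identify $\mu$ in four steps.

*Step* 1. *Removing the compact terms.* We use Calkin's construction [15]. Fix a free ultrafilter, and take limits in $n$ along it. Let $\mathcal H$ be the Hilbert space of bounded sequences $(g_n)$ in complex $\ell^2$ with weak limit zero, modulo null sequences, with inner product $\lim\langle g_n,g_n'\rangle$. Bounded operators act termwise on $\mathcal H$, and compact operators act as zero.

Let $Q_x$ be the projection that retains the coordinates $t\le xt_n$ of $g_n$, and let $\mathcal H_x=Q_x\mathcal H$. Put

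$$k_x=Q_x(t_n^{-1/2}\mathbf1).$$

Then $\|k_x\|^2=x$, and $Q_xk_{x'}=k_x$ for $x<x'$.

By Lemma 2, each $\mathcal H_x$ is invariant under the rational functions of $X^*$ with poles off $\overline\Omega$. Fix $x_0>0$, and let $S$ be the restriction of $X^*$ to $\mathcal H_{x_0}$. Its spectrum lies in $\overline\Omega$, and (10) gives

$$\sum p_\pm\alpha_\pm(S)^*\alpha_\pm(S)=I.$$

Apply (I) to the operators $\sqrt{p_\pm}\,\alpha_\pm(S)$ and take the minimal extension. By (9), this gives commuting normal extensions $N$ of $S$ and $N'$ of $S^{-1}$. Minimality forces $NN'=I$. Hence $A(N)=I$, and the spectrum of $N$ lies in $\Gamma$.

*Step* 2. *The rank is one.* The kernel of $S^*-a$ is the kernel of $Q_{x_0}T_+$ in $\mathcal H_{x_0}$. It contains $k_{x_0}$, since $T_+\mathbf1\in\ell^2$.

Suppose that it has dimension at least two. Then the square sections of $T_+$ on the coordinates $t\le x_0t_n$ have two singular values tending to zero, and so do their adjoints. We can therefore choose finitely supported unit vectors $g_n\perp\psi_+$ with $T_+^*g_n\to0$. It follows that $T_-^*g_n=(X^{-1})^*T_+^*g_n\to0$. By (9),

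$$a\langle\psi_-,g_n\rangle=(a-1)\langle\psi_+,T_-^*g_n\rangle\to0.$$

So the quadratic form of the left side of (7) tends to zero at $g_n$. That of the right side is bounded below, which is a contradiction.

Split $\mathcal H_{x_0}$ into the normal part of $S$ and the pure part $\mathcal P$. Since $a\notin\Gamma$, we have $k_{x_0}\in\mathcal P$. The space $\mathcal P$ is separable, because by (II) every nonzero separable reducing summand of it contributes to $\ker(S^*-a)$. By (II) we may thus identify $\mathcal P$ with some $H_\theta$. Then $k_{x_0}$ is a multiple of the reproducing kernel at $a$.

*Step* 3. *The earlier times.* Let $x<x_0$ and $\mathcal K=\mathcal H_{x_0}\ominus\mathcal H_x$. This space is invariant under $S^*$.

On $\mathcal K$, the operator $S^*-I$ is given by the sections $M_n$ of $X-I=(a-1)(I-T_+)$ on the coordinates $xt_n<t\le x_0t_n$. These sections are strictly lower triangular. By (8), the squared norm $\varrho_t$ of row $t$ is at most $Cm_t$, so $\sum\varrho_t$ is bounded in $n$. Iterating the inequality $|(M_ng)_t|^2\le\varrho_t\sum_{s<t}|g_s|^2$ gives

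$$\|M_n^k\|^2\le\Big(\sum\varrho_t\Big)^k\Big/k!.$$

Hence $S^*-I$ is quasinilpotent on $\mathcal K$.

Let $\Pi$ be the spectral projection of $N$ at $1$. It is the strong limit of $(I-h(N))^k$, so it preserves $\mathcal H_{x_0}$ and $\mathcal H_x$. Being self-adjoint, it also preserves $\mathcal K$. The space $\Pi\mathcal H_{x_0}=\ker(S-I)$ lies in the normal part.

Let $g\in\mathcal K'=(I-\Pi)\mathcal K$. By quasinilpotence and the spectral theorem, the normal component of $g$ belongs to $\ker(S-I)$. Since $g$ is orthogonal to that kernel, the component vanishes. Thus $\mathcal K'\subset\mathcal P$. It follows that

$$\mathcal P\ominus\mathcal K'=\mathcal P\cap\mathcal H_x,$$

and that $k_x$ is the projection of $k_{x_0}$ on this subspace. By (II), the subspace is $\Theta H_{\theta'}$.

We now determine $\Theta$. For $\xi\in\Omega$, let $g$ be the normalized reproducing kernel of $H_\theta$ at $\xi$. Write $g=g'+g''$, with $g'\in\mathcal K'$ and $g''\in\Theta H_{\theta'}$. The kernels of $H_\theta$ and $H_{\theta'}$ have comparable norms, so $\|g''\|\le C|\Theta(\xi)|$. Also

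$$(S^*-\bar\xi)g'=-(S^*-\bar\xi)g''.$$

For $\xi$ outside a fixed neighborhood of $1$, the operator $S^*-\bar\xi$ has a uniformly bounded inverse on $\mathcal K'$. For such $\xi$ we get $1\le\|g'\|+\|g''\|\le C|\Theta(\xi)|$.

Thus $-\log|\Theta|$ is a nonnegative harmonic function which is bounded away from the point $1$, and whose boundary values vanish almost everywhere. By the Poisson representation, it equals $\delta U$ for some $\delta\ge0$. Our subspace is therefore $e^{-\delta P}H_{\theta+\beta\delta}$.

Choose $\ell_0$ with $H_\theta=H_{-\beta\ell_0}$, taking $\ell_0=0$ if $\Delta>1$. Multiplication by $e^{\ell_0P}$ is unitary and commutes with multiplication by $\xi$. It identifies $\mathcal P$ with $\mathcal M_{\ell_0}$, and each $\mathcal P\cap\mathcal H_x$ with some $\mathcal M_{\ell(x)}$. Projections of reproducing kernels are reproducing kernels. So, after a rotation, there is one constant $\gamma>0$ such that

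$$k_x=\gamma F_{\ell(x)},\qquad x=\gamma^2G(\ell(x))\qquad(0<x\le x_0).\tag{16}$$

By (14), $\ell(x)$ is smooth.

*Step* 4. *The error.* Let $x<x'\le x_0$. The second relation in (10), applied to $k_{x'}-k_x$, gives

$$\int_\Gamma2\operatorname{Re}h\,|k_{x'}-k_x|^2d\omega=\lim_n\frac1{t_n}E\Big(\sum_{xt_n<t\le x't_n}e_{1t}\Big)^2.$$

Divide by $(x'-x)^2$ and let $x'\downarrow x$. By (6), the right side tends to $\mu(x)$. On $\Gamma$ we have $\operatorname{Re}h=O(|\xi-1|^2)$ and $\partial_\ell F_\ell=O(|\xi-1|^{-1})$, so dominated convergence applies on the left. By (14) and (16),

$$\mu(x)=\gamma^2\ell'(x)^2G'(\ell(x))=\ell'(x).$$

Thus $\ell$ measures accumulated error, and $G(\ell)$ measures elapsed time. By (15),

$$x\mu(x)=\Phi(\log x+\varphi),\qquad\varphi=-2\log\gamma.\tag{17}$$

Since $x_0$ is arbitrary and $\Phi$ is constant or periodic, one value of $\varphi$ serves for all $x>0$.

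For $\Delta>1$ we can also identify the weights. Take $x_0=1$, so that $\gamma=1$. The function $\lambda=\kappa P-\frac12$ maps $\Omega$ conformally onto $\operatorname{Re}\lambda>-\frac12$, sending $a$ to $0$ and $1$ to $\infty$. Equation (16) becomes $k_x=x^{\lambda+1}$.

On $\mathcal P$, the operator $W^*$ is multiplication by

$$f(\lambda)=\frac{\xi-1}{r(\xi+1)}.$$

This function is bounded and is $O(1/|\lambda|)$. By the Paley–Wiener theorem, $f(\lambda)=\int_0^1w(x)x^\lambda dx$ for some $w\in L^2(0,1)$, which is real by symmetry.

We have $W=(I-T_+)(I-rW)/(1-r)$, and $W$ is bounded. So (8) shows that rows $s$ and $t$ of $W$ differ in norm by at most $C\|e_s-e_t\|$. By (6), row $t_n$ of $W$, multiplied by $t_n^{1/2}$, represents the element

$$\lim_{x\uparrow1}\frac{W^*(k_1-k_x)}{1-x}=(\lambda+1)f(\lambda)$$

of $\mathcal H$. The isometry from $L^2(0,1)$ to $\mathcal P$ that sends the indicator of $(0,x)$ to $k_x$ sends $w$ to this same element. Taking the inner product with $k_1-k_x$ gives

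$$\lim_n\sum_{xt_n<k<t_n}w_{t_nk}=\int_x^1w.$$

Finally, $\int_0^1w=f(0)=1$.

The initial sequence of times and the ultrafilter were arbitrary. We have therefore proved the following two theorems.

**THEOREM 1.** *In Case 1 or Case 2, let $0<|r|<1$ and $\Delta>1$. Under the self-consistent weights,*

$$tm_t\to v\kappa,$$

*with $\kappa$ given by* (11). *Moreover, for $0<x<1$,*

$$\sum_{k\le xt}w_{tk}\to\int_0^xw(s)\,ds.$$

*Here $w\in L^2(0,1)$ is determined as follows: $f(\lambda)=\int_0^1w(s)s^\lambda ds$ is the conformal map of $\operatorname{Re}\lambda>-\frac12$ onto*

$$\left\{\tau:\ |1-\tau|^2\left(\frac{p_+}{|1-r\tau|^2}+\frac{p_-}{|1+r\tau|^2}\right)<1\right\}$$

*with $f(0)=1$ and $f(\infty)=0$.*

**THEOREM 2.** *In Case 1 or Case 2, let $0<|r|<1$ and $\Delta<1$. The function $\Phi$ defined by* (12), (13) *and* (15) *is positive and nonconstant, with period $\log\Lambda$ and mean $\kappa$. Under the self-consistent weights, there are phases $\varphi_t$ such that, for every fixed $N>1$,*

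$$\max_{t\le s\le Nt}\left|sm_s-v\Phi(\log s+\varphi_t)\right|\to0\qquad(t\to\infty).$$

*In particular, $tm_t$ does not converge. Its limit points fill the interval $[v\min\Phi,\ v\max\Phi]$.*

*Remark* 2. Summing over successive periods gives

$$\sum_{s\le t}m_s\sim v\kappa\log t$$

in both regimes. Against a fixed opponent the constant would be $v$, and $\kappa$ is always greater than $1$. Indeed, $2\operatorname{Re}(1/h)-1-2U$ is bounded and harmonic. Its boundary values $(1-|1-h|^2)/|h|^2$ are positive off the point $1$, and its value at $a$ is $1-1/\kappa$.

*Remark* 3. For fixed $p_\pm$, the number $\Delta$ decreases from $\infty$ to $p_+<1$ as $r$ increases from $0$ to $1$. For negative $r$ the corresponding limit is $p_-$. Sufficiently strong coupling of either sign therefore always produces the oscillation.

For $p_\pm=\frac12$, put $x=(1/|r|+1)^{1/3}$ and $y=(1/|r|-1)^{1/3}$. The equation $\Delta=1$ becomes $x^2+y^2=x^3-y^3=2$. This gives $x-y=xy=\sqrt3-1$, and hence $r^2=(3+2\sqrt3)/9$.

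*Remark* 4. Fix $p_\pm$ and let $r\uparrow1$. Appendix C shows that

$$\Lambda\to\frac1{p_+},\qquad G(s/\beta)\to\frac{p_+^{-\lfloor s\rfloor}}{p_-}\quad(s\notin\mathbb Z).\tag{18}$$

Elapsed time thus becomes a step function of accumulated error. Almost all the error of a period is incurred in one burst, which is short on the scale of $\log t$. For independent noises, the ratio of successive burst times tends to $2$.

*Remark* 5. With equal weights, the same samples give

$$b_{t+1}^\pm=\Big(1-\frac{1\mp r}t\Big)b_t^\pm+\frac{\eta_t^\pm}t.$$

Then $tm_t$ converges for $|r|<\frac12$ and tends to infinity for $\frac12\le|r|<1$. The oscillation is therefore caused by the players' optimizing their weights.

*Remark* 6. The arithmetic mean corresponds to $f=1/(1+\lambda)$. A recursion with gain $d/t$, of the kind considered in [1, § 2, Remark 7], corresponds to $f=d/(d+\lambda)$. The map in Theorem 1 is never rational.

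Suppose it were. Then $\xi(\lambda)$ and $\xi'=\xi(-1-\lambda)$ would be rational, and conjugate on $\operatorname{Re}\lambda=-\frac12$. With $M=\xi\xi'$, they would satisfy

$$(\xi-a)(\xi'-a)(p_+M+p_-)=(a-1)^2M.$$

This expresses $\xi+\xi'$ as a function of $M$, and shows that $(p_+M+p_-)^2(\xi-\xi')^2$ is a quartic in $M$. Its roots correspond to the solutions with $\xi=\xi'$. By Appendix A, two of these are positive and simple, and the other two are nonreal conjugates. They give distinct values of $M$, since $M$ determines $\xi+\xi'$. We would thus have a nonconstant rational map into a curve of genus one, which is impossible.

## 5. Conclusions.

For symmetric scalar games with $0<|r|<1$ and $\Delta\neq1$, the connectivity of $\Omega$ decides whether self-consistent learning settles into a fixed shape. We have not treated $\Delta=1$, where $\Gamma$ has a double point. Nor have we shown that the phases $\varphi_t$ can be taken constant. In asymmetric games the two weight matrices need not commute, and a different method seems necessary. Our players are myopic, and it would be interesting to know whether the oscillation survives when they also value their influence on later stages.

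## Appendix A.

In polar coordinates $\xi=\varrho e^{i\vartheta}$,

$$(a-1)^2A=(\varrho^2-2a\varrho\cos\vartheta+a^2)(p_++p_-\varrho^{-2}).$$

The angular derivative vanishes only on the real axis. Along that axis,

$$(a-1)^2A'(\xi)=2(\xi-a)(p_++ap_-\xi^{-3}).$$

So $A$ has exactly two critical points, both nondegenerate. One is the minimum $A(a)=0$. The other is a saddle at $-(ap_-/p_+)^{1/3}$, where

$$A=\frac{\left(p_-^{1/3}+a^{2/3}p_+^{1/3}\right)^3}{(a-1)^2}=\Delta.$$

Also $A\to\infty$ at $0$ and at $\infty$. By Morse theory, $\{A<1\}$ is a disc if $\Delta>1$, and is diffeomorphic to $\mathbb C\setminus\{0\}$ if $\Delta<1$. In both cases $1$ is a regular value, so $\Gamma$ is analytic. The set $\Omega\cap(0,\infty)$ is an interval with left endpoint $1$.

By convexity, $|1-h|^2\le A$. Equality holds only where $\alpha_+=\alpha_-$, that is, at $1$ and $a$. Hence $|1-h|<1$ on $\overline\Omega\setminus\{1\}$. Finally,

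$$h(1)=0,\qquad h'(1)=\frac{p_++ap_-}{a-1}>0,\qquad\sum p_\pm|1-\alpha_\pm|^2=A-1+2\operatorname{Re}h.$$

## Appendix B.

We prove (14). Fix $\ell$ and write $F=F_\ell$. By (12) and (13), there is a bounded function $\tilde F$ such that, uniformly on $\Gamma\setminus\{1\}$,

$$F_{\ell+\delta}=e^{\delta P}\left(F+\delta\tilde F+O(\delta^2)\right),\qquad\partial_\ell F=PF+\tilde F.\tag{B1}$$

The function $g=h\,\partial_\ell F$ is single-valued and analytic. Since $hP$ is bounded, so is $e^{-\ell P}g$. Hence $g\in\mathcal M_\ell$.

For $\delta>0$, both $F_{\ell+\delta}$ and $F$ reproduce the value $g(a)$, so $g\perp F_{\ell+\delta}-F$. Taking real parts and using (B1), we get, as $\delta\downarrow0$,

$$0=\int_\Gamma\operatorname{Re}\Big(g\bar F\,\frac{e^{\delta\bar P}-1}\delta\Big)d\omega+\int_\Gamma\operatorname{Re}\big(g\overline{\tilde F}\big)\,d\omega+o(1).\tag{B2}$$

Write $g\bar F=|F|^2+\chi$. Since $hP=1+O(|\xi-1|)$ and $h=O(|\xi-1|)$, the product $\chi P$ is bounded.

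On $\Gamma$ the function $P$ is imaginary, so $|e^{\delta\bar P}-1|\le\delta|P|$. By dominated convergence, the contribution of $\chi$ to (B2) tends to

$$\int_\Gamma\operatorname{Re}(\chi\bar P)\,d\omega=\int_\Gamma\operatorname{Re}\big(g\overline{PF}\big)\,d\omega.$$

The contribution of $|F|^2$ is $-\|(e^{\delta P}-1)F\|^2/(2\delta)$. Therefore

$$\frac{\|(e^{\delta P}-1)F\|^2}\delta\to2\int_\Gamma\operatorname{Re}\big(g\,\overline{\partial_\ell F}\big)\,d\omega=\int_\Gamma2\operatorname{Re}h\,|\partial_\ell F|^2d\omega.$$

On the other hand, $F$ is the projection of $F_{\ell+\delta}$ on $\mathcal M_\ell$. So, by (B1),

$$G(\ell+\delta)-G(\ell)=\|F_{\ell+\delta}-F\|^2=\left(\|(e^{\delta P}-1)F\|+O(\delta)\right)^2.$$

This proves the equality in (14).

Since $K_\theta(1)>0$, the function $\partial_\ell F$ is unbounded near $1$ and so is not zero. Since $\operatorname{Re}h>0$ on $\Gamma\setminus\{1\}$, the integral is positive.

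## Appendix C.

We prove (18). In the coordinate $\alpha=\alpha_+(\xi)$,

$$A=|\alpha|^2\left(p_++\frac{p_-}{|a-(a-1)\alpha|^2}\right).$$

As $r\uparrow1$, this tends smoothly to $p_+|\alpha|^2$ away from $\alpha=1$. So the boundary curve $|\zeta|=q$ tends smoothly to the circle $|\alpha|=p_+^{-1/2}$. The other boundary curve shrinks to the point $\alpha=1$, and thus $q\to0$.

The functions $U/\beta$ and $\log(|\zeta|/q)$ are positive and harmonic. Both vanish on the first curve and have flux $2\pi$ through it. By Harnack's inequality and Bôcher's theorem, both converge to the Green function of the limiting disc with pole at $\alpha=1$. The point $\xi=a$ corresponds to $\alpha=0$, where that Green function equals $\frac12\log(1/p_+)$. Hence

$$\Lambda=e^{2U(a)/\beta}\to1/p_+,\qquad(\zeta(a)/q)^2\to1/p_+.$$

For $s\notin\mathbb Z$, it follows that

$$K_{-s}(a)=\sum_{k\in-s+\mathbb Z}\frac{(\zeta(a)/q)^{2k}}{1+q^{-2k}}\ \longrightarrow\sum_{k\in-s+\mathbb Z,\ k<0}p_+^{-k}=\frac{p_+^{\,s-\lfloor s\rfloor}}{p_-}.$$

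Since $G(s/\beta)=\Lambda^sK_{-s}(a)$, this gives (18).
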